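# The Price of Decentralizing Handover and Power Allocation Over Independent Channels: Under One Bit per Small Cell, Unless Power Is Reserved for Equal Sharing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much throughput is lost when $N$ user equipments (UEs) choose handovers and power requests from local measurements instead of following an optimal central controller. We consider an interference-free tier of $M$ small cells over a finite horizon, with handover costs and with channel processes that are independent across UEs. The answer depends on the fraction $\theta$ of power that each cell reserves for equal sharing. For $\theta=0$, the loss is at most $\kappa=0.8272\ldots$ bit/s/Hz per cell for every $N$ and every signal-to-noise ratio, and this constant is sharp. For finite-state Markov channels, a tabular multi-agent proximal policy algorithm comes arbitrarily close to this guarantee in polynomially many episodes. Improving the guarantee is NP-hard even for a central controller. For each fixed $\theta>0$, the behavior changes. With $M$ and the horizon fixed, the worst-case loss is of order $\sqrt N$ up to logarithmic factors. When $M$ is part of the input, avoiding a loss linear in $N$ is NP-hard.**

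***Index Terms*—Handover, power allocation, multi-agent reinforcement learning, price of decentralization, hardness of approximation.**

## I. INTRODUCTION

In a dense millimeter-wave network, a moving user equipment (UE) changes its small base station (SBS) often. Handover (HO) costs couple its decisions over time, and power budgets couple the decisions of different UEs. A central controller can account for both effects, but it needs every measurement and has an exponentially large action space. Policies that each UE executes on its own are therefore attractive.

Guo, Tang, Zhang and Liang [1] proposed such a scheme. Each UE selects a station and sends a power request. The station shares part of its power equally, which we call the *floor*, and divides the rest in proportion to the requests. The policies are trained by multi-agent proximal policy optimization (MAPPO), which combines PPO [2] with a counterfactual baseline [3]. In the simulations of [1], MAPPO nearly matched a centrally trained controller for a few UEs and surpassed it for more. The analysis in [1] concerns a single policy update and does not compare the result with the centralized optimum.

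Guarantees are available for related allocation problems. In [4], static association was treated by convex relaxation and pricing. In [5], the water-filling sum rate was proved to be submodular, which gives half of the optimum without HO costs. Proportional requests go back to [6], and their selfish equilibria at a single resource retain three quarters of the optimal utility [7].

In multi-agent reinforcement learning, sequential trust-region updates approach Nash equilibria [8], which may be far from optimal. For independent dynamics and monotone submodular rewards, [9] obtained half of the centralized optimum, and [10] extended this to trajectory rewards. These factors allow losses that grow with the throughput. Additive bounds on the cost of decentralization were proved in [11], [12] for smooth convex costs, with constants that depend on the smoothness.

Three questions about the scheme of [1] thus remain. Firstly, how much does decentralized execution lose? Secondly, can learning approach the centralized optimum rather than a local one? Thirdly, could an efficient central controller guarantee more? We answer them for the small-cell tier, assuming independent channels and a finite horizon. Let $\theta$ be the fraction of power in the floor. Our contributions are as follows.

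- Firstly, for $\theta=0$, the worst-case loss is exactly $\kappa=0.8272\ldots$ bit/s/Hz per SBS (Theorem 1). The upper bound holds for any number of UEs, signal-to-noise ratio (SNR), horizon and HO cost. It needs no load broadcast.
- Secondly, for fixed $\theta>0$, a fixed number of SBSs and a fixed horizon, the worst-case loss grows as $\sqrt N$ up to logarithmic factors (Theorem 2). This includes the choice $\theta=1/2$ in [1].
- Thirdly, the shared reward has local maxima that lose $\Omega(N)$. For $\theta=0$ and finite-state Markov channels, a new counterfactual reward lets simultaneous policy updates reach the guarantee of Theorem 1 (Theorem 3).
- Finally, unless $\mathrm P=\mathrm{NP}$, no polynomial-time controller improves on $\kappa$ when $\theta=0$. When $\theta>0$, every such controller loses $\Omega(\theta^2N)$ on some networks (Theorem 4).

Several tools are borrowed. The closest work in method is [13], [14], where Poisson variables give tight multiplicative ratios for static coverage and congestion problems. Our reduction for $\theta=0$ adapts [13], [15]. Poisson rounding as a source of concavity comes from [16]. Lemma 1 uses a logarithmic bound familiar from power control [17], and its outcome resembles Shmyrev's market program [18]. Lemma 3 is the argument of [19], the regret analysis follows [20], and the information estimate in Appendix C is in the style of [21].

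Section II collects background. Sections III and IV give the model and the problem. Section V determines the price of decentralization, Section VI treats learning and its limits, and Section VII concludes.

## II. BACKGROUNDS

Logarithms are natural. Terms with a zero coefficient vanish, and $0/0=0$. We put $\phi(x)=x\log x$ and
$$\kappa=\mathbb E\,\phi(\mathrm{Poi}(1))=\frac1e\sum_{j\ge1}\frac{\log(j+1)}{j!}=0.5734\ldots\text{ nat}=0.8272\ldots\text{ bit}.$$

*Poisson sums:* For a finitely supported measure $\nu$ on $[0,1]$, let $Z_\nu=\sum_q qP_q$ with independent $P_q\sim\mathrm{Poi}(\nu\{q\})$. Then
$$\mathbb E e^{-sZ_\nu}=\exp\Big(-\int(1-e^{-sq})\,d\nu\Big).\tag{1}$$
If $\nu$ is a sum of probability laws, $Z_\nu$ is obtained by drawing $\mathrm{Poi}(1)$ independent samples from each law and adding them all. Define
$$\Phi(\nu)=\mathbb E\phi(Z_\nu),\qquad \lambda_\nu(q)=\mathbb E[\phi(Z_\nu+q)-\phi(Z_\nu)].$$

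*Policy-based methods:* We use two standard facts.

**Fact 1 [22]:** Let $\sigma,\pi$ be Markov policies of a finite-horizon Markov decision process, and let $V_t^\pi(z,\cdot)$ be the action values of $\pi$. Then
$$V(\sigma)-V(\pi)=\sum_t\mathbb E_{z_t\sim\sigma}\langle\sigma_t(\cdot|z_t)-\pi_t(\cdot|z_t),V_t^\pi(z_t,\cdot)\rangle.$$

**Fact 2 [23, Sec. 2.2]:** Let $p_1$ be uniform on at most $A$ actions, and let $p_{k+1}\propto p_ke^{\xi v_k}$ with $\|v_k\|_\infty\le B_k$. For every distribution $p$,
$$\sum_k\langle p-p_k,v_k\rangle\le\frac{\log A}{\xi}+\frac\xi2\sum_kB_k^2.$$
This follows by telescoping $D_{KL}(p\|p_k)$ and applying Hoeffding's lemma.

*Hard problems:* A label cover instance consists of a regular $h$-uniform hypergraph $(V,E)$ and maps $\varpi_{e,v}:\Sigma\to[R]$ for $v\in e$. Under a labeling $V\to\Sigma$, each edge has $h$ projected labels.

**Fact 3 [13, Prop. 3.2]:** For all $h\ge2$ and $\delta>0$, there is a constant $R$ for which the following cases are NP-hard to distinguish. In the YES case, some labeling makes all projected labels agree on every edge. In the NO case, under every labeling at most a fraction $\delta$ of the edges have two equal projected labels.

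**Fact 4 [24]:** For some $\delta_0>0$, it is NP-hard to estimate the maximum cut of an $M$-vertex graph of maximum degree three within $\delta_0M$.

## III. SYSTEM MODEL AND PROPAGATION MODEL

### A. System Model

There are $N$ UEs, SBSs $1,\dots,M$ of equal bandwidth, and a macro station $0$. In slot $t=1,\dots,T$, UE $u$ is attached to station $b_t^u$. The initial stations $b_0^u$ are given. Let $n_{m,t}$ be the number of UEs at SBS $m$. Each of them receives the power share
$$x_t^u=\frac{\theta}{n_{m,t}}+(1-\theta)p_t^u,\qquad p_t^u\ge0,\quad\sum_{u:b_t^u=m}p_t^u\le1.\tag{2}$$

We count small-cell throughput only. Adding a macro throughput in $[0,R_0]$ to each slot changes each loss bound by at most $R_0$. In the model of [1] with bounded macro gains, $R_0$ can be the capacity of the macro band at the best gain, which does not depend on $N$.

### B. Propagation Model

As in [1], small-cell links do not interfere. The measurement $S_t^u$ lies in a finite set $\mathcal S$. It determines the full-power SNR, or *gain*, of UE $u$ at every SBS. We write $g_t^u\ge0$ for the gain at the selected station, with gain zero at station $0$.

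We assume that the processes $S^u=(S_t^u)_t$ are independent across UEs and unaffected by the decisions. They may be nonstationary and differently distributed. They need not be Markov unless we say so.

## IV. PROBLEM FORMULATION

### A. Action

UE $u$ chooses $b_t^u$ and a request $q_t^u\in[0,1]$. SBS $m$ forms the sum $Q_{m,t}$ of its requests and sets $p_t^u=q_t^u/Q_{m,t}$. *Grid requests* are multiples of $1/q_{\max}$. Up to scale, they are the integer requests of [1].

### B. State and Observation

A *local policy* draws each action from a finitely supported law that depends on $t$ and on the UE's own measurements and past actions. It is *memoryless* if it uses only $t$ and $z_t^u=(S_t^u,b_{t-1}^u)$. A *decentralized policy* consists of independently executed local policies. A *central controller* sees all current and past measurements and chooses all stations and all $p_t^u$ in (2).

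Our lower bounds also cover *assisted* policies. There the UEs share randomness and know everything that happened before the current slot, and each SBS chooses its $p_t^u$ optimally. This includes the load broadcast of [1].

### C. Reward

Let $C_t^u=\mathbb 1\{b_t^u\ne b_{t-1}^u\}$. An HO costs $\beta\ge0$ and interrupts a fraction $\tau\in[0,1]$ of the slot. With $a_t^u=1-\tau C_t^u$, the reward per unit time and bandwidth is
$$r_t=\sum_u\big[a_t^u\log(1+g_t^ux_t^u)-\beta C_t^u\big].$$
Whenever grid requests are used, we assume that $\tau q_{\max}$ is an integer.

### D. Problem Formulation

The value of a policy is $\eta=\mathbb E\sum_t\gamma_tr_t$, where $\gamma_1\ge\dots\ge\gamma_T\ge0$ and $\sum_t\gamma_t=1$. This covers time averages and normalized discounting. Let $\eta^*$ and $\eta^d$ be the suprema over central controllers and decentralized policies, with the same $\theta$. By compactness, a deterministic controller attains $\eta^*$. The *price of decentralization* is
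$$\Delta_\theta(N,M,T)=\sup(\eta^*-\eta^d),$$
where the supremum is over channel laws, initial stations, weights, $\beta$ and $\tau$.

## V. THE PRICE OF DECENTRALIZATION

### A. A Surrogate Reward

We first split the throughput into local terms and one coupling term per SBS. To each request we attach an auxiliary number $w$, which is never transmitted, and we write $\alpha=(b,q,w)$.

Given $a$ and $g$, the pair $(q,w)$ is *admissible* if $q,w\ge0$, $q+w\le a$, $q=0$ when $(1-\theta)g=0$, and $w=0$ when $\theta g=0$. Define
$$\ell=q\log\big((1-\theta)ag\big)+w\log\frac{\theta ag}{w}-(a-q-w)\log\Big(1-\frac{q+w}{a}\Big).$$
Let $W_{m,t}$ be the sum of the $w_t^u$ at SBS $m$, and put
$$\hat r_t=\sum_u(\ell_t^u-\beta C_t^u)-\sum_{m=1}^M\big[\phi(Q_{m,t})+W_{m,t}\log n_{m,t}\big].\tag{3}$$

**Lemma 1:** (a) For admissible pairs, proportional allocation gives $r_t\ge\hat r_t$. (b) For any shares satisfying (2), there are admissible pairs with $r_t\le\hat r_t$.

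*Proof:* Consider an SBS with $n$ UEs, and one of its UEs with $a>0$. The quantity $1+gx$ is the sum of $1$, $(1-\theta)gp$ and $\theta g/n$. Jensen's inequality with weights $1-(q+w)/a$, $q/a$ and $w/a$ gives
$$a\log(1+gx)\ge\ell+q\log(p/q)-w\log n.\tag{4}$$
Equality holds at the admissible pair
$$(q,w)=\frac{ag}{1+gx}\Big((1-\theta)p,\ \frac\theta n\Big).$$
For $a=0$, both sides of (4) vanish. For (a), substitute $p=q/Q$ and sum. For (b), take the pairs that give equality. Since $\sum p\le1$, the log-sum inequality yields $\sum q\log(p/q)\le-\phi(Q)$. ∎

The coupling cost $\phi(Q)$ is convex. The floor adds $W\log n$, which is not. The next lemma controls the convex part.

**Lemma 2:** (a) For all $\nu,\nu'$, we have $\Phi(\nu')\ge\Phi(\nu)+\int\lambda_\nu\,d(\nu'-\nu)$. In particular, $\Phi$ is convex.

Let $q_1,\dots,q_N$ be finitely valued random variables in $[0,1]$. Let $Q$ be their sum and $\nu$ the sum of their laws.

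(b) If they are independent, then $\mathbb E\phi(Q)\le\Phi(\nu)$.

(c) Under any dependence, $\Phi(\nu)\le\mathbb E\phi(Q)+\kappa$.

*Proof:* We use the identity
$$\phi(x)=\int_0^\infty\frac{e^{-sx}-1+x(1-e^{-s})}{s^2}\,ds.\tag{5}$$
Both sides vanish at $0$ and $1$ and have second derivative $1/x$. The integrand is $O((1+x^2)\min\{1,s^{-2}\})$, so expectations may be taken inside.

For (a), insert (1) into (5) and apply $e^{-y'}\ge e^{-y}(1+y-y')$ to the exponential. By (5), the resulting linear term is $\int\lambda_\nu\,d(\nu'-\nu)$.

For (b), the variables $Q$ and $Z_\nu$ have equal means. The inequality $y\le e^{y-1}$ gives $\prod_u\mathbb Ee^{-sq_u}\le\mathbb Ee^{-sZ_\nu}$. Now apply (5).

For (c), convexity gives $\Phi(\nu)\le\mathbb E\Phi(\sum_u\delta_{q_u})$, so it suffices to treat deterministic $q_u$. With independent $K_u\sim\mathrm{Poi}(1)$ and $Z=\sum_uq_uK_u$,
$$\Phi(\nu)-\phi(Q)=\mathbb E[Z\log(Z/Q)].$$
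The function $x\log(x/y)$ is jointly convex. Hence the right side is convex in $(q_u)\in[0,1]^N$ and is maximized at a vertex. At a vertex with $n$ ones, it equals
$$h_n=\mathbb E\phi(\mathrm{Poi}(n))-\phi(n).$$
Appendix A shows that $h_n\le\kappa$. ∎

**Lemma 3:** Suppose that a central rule, possibly randomized, assigns finitely valued actions $\alpha_t^u$. Let $\bar\pi^u$ draw $\alpha_t^u$ from its conditional law given $(S^u_{1:t},\alpha^u_{1:t-1})$. Then $\bar\pi^u$ reproduces the law of the trajectory of UE $u$. If $S^u$ is Markov, conditioning on $z_t^u$ alone reproduces the law of each pair $(z_t^u,\alpha_t^u)$.

*Proof:* In both systems, the actions up to slot $t$ depend on $S^u_{1:t}$ and on variables independent of $S^u$. They therefore do not alter the conditional law of $S_{t+1}^u$ given $S^u_{1:t}$. Both claims follow by induction on $t$. On histories of probability zero, the UE stays and uses $q=w=0$. ∎

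### B. Networks Without a Floor

**Theorem 1:** Let $\theta=0$.

(a) Every network has a decentralized policy with
$$\eta\ge\eta^*-\kappa M.$$
Grid requests lose at most a further $N/q_{\max}$. For Markov channels, the policy can be memoryless.

(b) For all $M$ and $T$, we have $\lim_{N\to\infty}\Delta_0(N,M,T)=\kappa M$. The lower bound holds for any weights $\gamma_t$, and also for assisted policies.

*Proof:* Here $w=0$. For a decentralized policy $\pi$ with admissible actions, let $\nu_{m,t}$ be the sum over $u$ of the laws of $q_t^u\mathbb 1\{b_t^u=m\}$. Define
$$G(\pi)=\sum_t\gamma_t\Big[\sum_u\mathbb E(\ell_t^u-\beta C_t^u)-\sum_m\Phi(\nu_{m,t})\Big].$$
Lemmas 1(a) and 2(b) give
$$\eta(\pi)\ge G(\pi).\tag{6}$$
Equip an optimal controller with the requests of Lemma 1(b), so that $\mathbb E\sum_t\gamma_t\hat r_t\ge\eta^*$. The policy $\bar\pi$ of Lemma 3 preserves the expected local terms and all $\nu_{m,t}$. Lemma 2(c) then gives $G(\bar\pi)\ge\eta^*-\kappa M$.

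For grid requests, we first round the controller's requests by systematic sampling [25]. At each SBS, let $s_i=q_{\max}\sum_{j\le i}q_j$, draw $\zeta$ uniformly from $[0,1)$, and replace $q_i$ by
$$\big(\lfloor s_i+\zeta\rfloor-\lfloor s_{i-1}+\zeta\rfloor\big)/q_{\max}.$$
Each request, and also their sum, moves to an adjacent grid point and keeps its mean. Admissibility is preserved because $a$ lies on the grid.

On a grid interval, the chord of $\phi$ exceeds $\phi$ by at most $1/(eq_{\max})$. This is a direct calculation on the first interval, and follows from $\phi''\le q_{\max}$ on the others. Now $\ell$ is an affine function of $q$ minus $\phi(a-q)$, and at most $N$ SBSs are occupied. So $\mathbb E\hat r_t$ falls by at most $2N/(eq_{\max})$, and the preceding argument gives
$$G(\bar\pi)\ge\eta^*-\kappa M-N/q_{\max}.\tag{7}$$
Together with (6), this proves (a). Part (b) is proved in Appendix B. ∎

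For a 100 MHz SBS, the bound $\kappa$ is less than 83 Mbit/s in total, however many UEs share the cell.

### C. Networks With a Floor

With a floor, a weak UE consumes power merely by being attached. Each weak UE that leaves makes the next departure more valuable. It can then be best for all of them to stay or for all to leave, depending on a count that no single UE observes.

**Theorem 2:** There are absolute constants $c_1,c_2>0$ such that, for all $\theta\in(0,1]$,
$$c_1\theta\sqrt{MN}-c_2M\le\Delta_\theta(N,M,T)\le(\kappa+1)M+(3+2\log N)(2T+1)\sqrt{\tfrac12NMT\log(N+1)}.$$
The lower bound uses a single slot and holds for assisted policies. The upper bound uses real-valued requests.

*Proof:* See Appendices C and D.

## VI. LEARNING ALGORITHM AND ITS LIMITS

In Subsections A and B, $\theta=0$ and requests lie on the grid.

### A. Learning With the Shared Reward

Local improvement of $\eta$ does not suffice to reach the guarantee of Theorem 1.

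**Proposition 1:** For $N=5k$ and any $q_{\max}$, there is a network with $M=T=1$ in which $\eta$ has a strict local maximum of value at most $1$, while another decentralized policy has value $k\log(5/2)$.

*Proof:* Let $4k$ UEs of gain $1$ start at the SBS. Let $k$ UEs of gain $4k$ start at station $0$, where no request is made. Take $\tau=0$ and $\beta=\log2$. If nobody moves and the first group requests $1$, the value is at most $1$.

A deviation in the first group either makes equal shares unequal or removes a UE, so it strictly lowers the reward. A UE of the second group that joins gets a share of at most $1/(4k+1)$. Its rate is then below $\beta$, and nobody else gains. Since $\eta$ is multilinear in the action distributions, this profile is a strict local maximum.

If instead the first group requests $0$ and the second group joins with request $1$, the value is $k\log(5/2)$. ∎

### B. PPO With a Poisson Counterfactual

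We ascend $G$ instead of $\eta$. Given $\pi$, let $V_\pi^u(\sigma)$ be the value of a local policy $\sigma$ under the single-agent reward
$$\gamma_t\big[\ell_t^u-\beta C_t^u-\lambda_{\nu_{m,t}}(q_t^u)\big],\qquad m=b_t^u.\tag{8}$$
The measures $\nu_{m,t}$ are those of $\pi$, and the last term is zero at station $0$.

**Lemma 4:** Let $\bar\pi$ be as in (7). Every decentralized policy $\pi$ with admissible actions satisfies
$$\eta(\pi)\ge\eta^*-\kappa M-\frac N{q_{\max}}-\sum_u\big[V_\pi^u(\bar\pi^u)-V_\pi^u(\pi^u)\big].$$

*Proof:* By Lemma 2(a), $G(\bar\pi)-G(\pi)$ is at most the last sum. Apply (6) and (7). ∎

Lemma 4 reduces global performance to $N$ single-agent problems, for any parameterization of the policies. Algorithm 1 estimates (8) by charging each request against a Poisson resample of the network load. It does not need the channel laws.

**Algorithm 1: PPO With a Poisson Counterfactual.**

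Start from memoryless policies $\pi_1$ that are uniform on the admissible grid actions. For $k=1,\dots,L$:

1. Each UE draws $K_u\sim\mathrm{Poi}(1)$. The network runs $\max_uK_u$ independent episodes under $\pi_k$. UE $u$ marks its requests in the first $K_u$ episodes.
2. For each $t$, SBS $m$ broadcasts the sum $Z_{m,t}$ of the marked requests that it received in slot $t$. Set $Z_{0,t}=0$.
3. In one further independent episode, each UE records its measurements $S_{1:T}$.
4. Each UE sets $\hat V_{T+1}=0$. For $t=T,\dots,1$, every previous station $b$ and every admissible $\alpha=(m,q)$, it computes
$$\hat V_t(b,\alpha)=\gamma_t\big[\ell-\beta\mathbb 1\{m\ne b\}-\phi(Z_{m,t}+q)+\phi(Z_{m,t})\big]+\hat V_{t+1}(m),$$
$$\hat V_t(b)=\sum_\alpha\pi^u_{k,t}(\alpha|S_t,b)\hat V_t(b,\alpha).$$
5. For all $t$ and $b$, each UE takes the following proximal step and leaves its other entries unchanged:
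$$\pi^u_{k+1,t}(\alpha|S_t,b)\propto\pi^u_{k,t}(\alpha|S_t,b)\,e^{\xi\hat V_t(b,\alpha)}.$$

An iteration uses at most $3+\log N$ episodes on average, because $\mathbb E\max_uK_u\le\log(N\,\mathbb Ee^{K_1})$.

**Theorem 3:** Let $\theta=0$, and let each $S^u$ be a Markov chain, possibly time-inhomogeneous. Suppose that $|\log g|\le\Lambda$ for all nonzero gains. Put
$$A=(M+1)(q_{\max}+1),\quad B=\Lambda+\beta+2+\log(N+1),\quad\xi=\frac1B\sqrt{\frac{2|\mathcal S|\log A}{L}}.$$
Then Algorithm 1 satisfies
$$\frac1L\sum_{k=1}^L\mathbb E\,\eta(\pi_k)\ge\eta^*-\kappa M-\frac N{q_{\max}}-NTB\sqrt{\frac{2|\mathcal S|\log A}{L}}.$$

*Proof:* Fix $u$ and take $\bar\pi^u$ memoryless. Let $\rho_t(b|s)$ be the conditional law of $b^u_{t-1}$ given $S_t^u=s$ under $\bar\pi^u$.

Given $\pi_k$, the broadcast $Z_{m,t}$ has the law of $Z_{\nu_{m,t}}$. So the reward in Step 4 has mean (8). Given also the broadcasts, the expectation of $\hat V_t(b,\alpha)$ conditional on $S_t=s$ is the action value of $\pi_k^u$ for that reward. This holds because the recorded chain is Markov and is independent of the broadcasts and of the UE's own randomization. Fact 1 therefore gives
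$$V^u_{\pi_k}(\bar\pi^u)-V^u_{\pi_k}(\pi_k^u)=\mathbb E\Big[\sum_{t,b}\rho_t(b|S_t)\big\langle(\bar\pi_t^u-\pi_{k,t}^u)(\cdot|S_t,b),\hat V_t(b,\cdot)\big\rangle\,\Big|\,\pi_k\Big].\tag{9}$$

We have $|\ell|\le\Lambda+1/e$ and $|\phi(Z+q)-\phi(Z)|\le1+\log(1+Z)$. Hence
$$|\hat V_t|\le B_k:=\Lambda+\beta+2+\log\Big(1+\sum_vK_v\Big).$$
The function $(c+\log(1+x))^2$ is concave for $c\ge1$, so $\mathbb EB_k^2\le B^2$.

For each $(t,s,b)$, apply Fact 2 to the iterations in which $S_t=s$. Multiply by $\rho_t(b|s)$ and sum. The expected sum of (9) over $k$ is then at most
$$T\Big(\frac{|\mathcal S|\log A}{\xi}+\frac{\xi LB^2}{2}\Big)=TB\sqrt{2L|\mathcal S|\log A}.$$
Summing over $u$ and applying Lemma 4 completes the proof. ∎

Thus, with $q_{\max}\ge2N/\varepsilon$, a uniformly chosen iterate has expected loss at most $\kappa M+\varepsilon$. The work is polynomial in $N,M,T,|\mathcal S|,B,q_{\max}$ and $1/\varepsilon$.

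### C. Computational Limits

When the channels are deterministic and known, a controller is simply a schedule of stations and shares.

**Theorem 4:** Fix $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds, for deterministic channels, a schedule of value at least

(a) $\eta^*-(\kappa-\varepsilon)$ when $\theta=0$, even if $M=1$;

(b) $\eta^*-c_3\theta^2N$ when $\theta\in(0,1]$ is a fixed rational, even if $T=1$ and $M\le N^\varepsilon$. Here $c_3>0$ is an absolute constant.

*Proof:* See Appendices B and D.

The networks in (a) have two channel states and polynomially bounded $B$, so Theorem 3 covers them. Hence no efficient deterministic central controller can guarantee a smaller constant than Algorithm 1 does.

## VII. CONCLUSION

For an interference-free small-cell tier with independent channels, the floor determines whether decentralization is cheap. Without it, the constant $0.8272\ldots$ bit/s/Hz per cell is the worst-case price of local information, the guarantee of a learning algorithm for Markov channels, and the threshold of NP-hardness. With a fixed positive floor, the worst-case information loss grows at least as $\sqrt N$, and efficient controllers can lose order $N$. These lower bounds are worst-case statements and do not predict the loss in a particular deployment. The logarithmic factors and the dependence on $T$ in Theorem 2 remain open.

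## APPENDIX A
## COMPLETION OF THE PROOF OF LEMMA 2

We have $h_0=0$, $h_1=\kappa$ and
$$h_2=2e^{-2}\sum_{j\ge1}\frac{2^j\log(j+1)}{j!}-2\log2=0.5697\ldots<\kappa.$$
By (5) and Fubini's theorem,
$$h_n=\int_0^\infty\frac1{s^2}\int_{1-e^{-s}}^sne^{-ny}\,dy\,ds=n\int_0^\infty e^{-ny}k(y)\,dy.$$
Here $k(y)=1/y+1/\log(1-y)$ for $y<1$, and $k(y)=1/y$ for $y\ge1$.

With $y=1-e^{-s}$, the derivative of $k$ in $s$ is $s^{-2}-(2\sinh(s/2))^{-2}>0$. Thus $k$ increases from $1/2$ to $1$ on $(0,1)$ and then decreases to $0$. So $k-\kappa$ is positive exactly on an interval $(y_1,y_2)$. Put
$$I_n=\int_0^\infty e^{-ny}(k(y)-\kappa)\,dy=\frac{h_n-\kappa}{n}.$$
Then $I_1=0$ and $I_2<0$.

For $n\ge3$, let $cz+c'$ be the line that meets the convex function $z^{n-1}$ at $e^{-y_1}$ and $e^{-y_2}$. Its slope $c$ is positive. For every $z=e^{-y}$,
$$(k(y)-\kappa)(z^n-cz^2-c'z)\le0.$$
Integration gives $I_n\le cI_2+c'I_1<0$. ∎

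## APPENDIX B
## PROOFS OF THEOREMS 1(b) AND 4(a)

Here $\theta=\tau=0$, all UEs start at station $0$, and all gains are $0$ or $g$. An SBS with $n$ UEs of gain $g$ has optimal throughput $f(n)=n\log(1+g/n)$. This function is increasing, concave and at most $g$.

The function $F(\mu)=\mathbb Ef(\mathrm{Poi}(\mu))$ is concave, since $F''$ is an expected second difference of $f$. Put $c_0=F'(1)>0$ and $d=F(1)-c_0\ge0$. For $K\sim\mathrm{Poi}(1)$, dominated convergence gives
$$f(1)-c_0-d=\mathbb E\Big[K\log\frac{1+g}{1+g/K}\Big]\longrightarrow\kappa\quad(g\to\infty).\tag{10}$$

**Lemma 5:** Let $X$ be a sum of independent Bernoulli variables with means at most $\rho$. If $c\ge c_0+\rho f(1)$, then $\mathbb E[f(X)-cX]\le d$.

*Proof:* The increments of $f$ lie in $[0,f(1)]$. Replacing a Bernoulli variable of mean $\rho'$ by $\mathrm{Poi}(\rho')$ therefore lowers $\mathbb Ef$ by at most $(\rho'-1+e^{-\rho'})f(1)\le\rho\rho'f(1)$. With $\mu=\mathbb EX$, we get $\mathbb Ef(X)\le F(\mu)+\rho\mu f(1)$. By concavity, $F(\mu)\le d+c_0\mu$. ∎

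*Proof of Theorem 1(b):* Give each SBS a group of $n=\lfloor N/M\rfloor$ UEs. In each slot, independently, a member has gain $g$ to its own SBS with probability $\rho$. All other gains are zero. Set $\beta=c_0+T\rho f(1)$.

A controller can give all power to one member of gain $g$ whenever one exists. It thus earns at least $(1-(1-\rho)^n)f(1)-\beta$ per group.

Now fix an assisted policy and a group. Let $H_t$ count the group's HOs in slot $t$. Among the members with gain $g$ in that slot, let $X_t\le H_t$ count those that enter the SBS, and let $Y_t$ count those already there in slot $t-1$. The group earns at most $f(X_t)+f(1)Y_t-\beta H_t$. Also, $\mathbb EY_t\le\rho\sum_{s<t}\mathbb EH_s$. Since the weights are nonincreasing, the group's value is at most
$$\sum_t\gamma_t\,\mathbb E\big[f(X_t)-(c_0+\rho f(1))X_t\big].$$
Given the past and all the policy's randomness, $X_t$ satisfies the hypothesis of Lemma 5. So the value is at most $d$.

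The gap per SBS is therefore at least $f(1)-c_0-d-((1-\rho)^n+T\rho)f(1)$. Let $n\to\infty$, then $\rho\to0$, then $g\to\infty$, and use (10). ∎

*Proof of Theorem 4(a):* Take an instance from Fact 3 and a rational $c\in[c_0+f(1)/h,\ c_0+2f(1)/h]$. The UEs are the pairs $(v,l)\in V\times\Sigma$. The slots are the pairs $(e,y)\in E\times[h]^R$, with equal weights. For $e=(v_1,\dots,v_h)$, UE $(v_i,l)$ has gain $g$ in slot $(e,y)$ if $y_{\varpi_{e,v_i}(l)}=i$. All other gains are zero.

By regularity, each UE has gain $g$ in $T/|V|$ slots. Set $\beta=cT/|V|$. A UE that ever joins may as well join in the first slot and stay. Hence
$$\eta^*=\max_U\frac1T\sum_t\big[f(n_t)-cn_t\big],$$
where $n_t$ counts the members of the joining set $U$ that have gain $g$ in slot $t$.

In the YES case, the labeling gives a set with $n_t=1$ for all $t$. So $\eta^*\ge f(1)-c$.

In the NO case, fix $U$. Let $k_e$ count its members whose vertex lies in $e$, and put $k_0=hg/c$. Over the slots of $e$, the mean of $n_t$ is $k_e/h$. There are three kinds of edges.

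1. If $k_e\ge k_0$, the average reward of $e$ is at most $g-ck_0/h=0\le d$.
2. Suppose that members of $U$ at different vertices of $e$ never have equal projections. Then $n_t=\sum_rm_rX_r$, with independent $X_r\sim\mathrm{Bernoulli}(1/h)$ and $\sum_rm_r=k_e$. By Jensen's inequality, replacing $m_rX_r$ by a sum of $m_r$ independent copies cannot decrease $\mathbb Ef$. Lemma 5 bounds the average reward by $d$.
3. The remaining edges form a fraction at most $\delta k_0^2$. Indeed, label each vertex by a uniformly chosen member of $U$ at that vertex, if there is one. Each such edge then has two equal projections with probability at least $k_0^{-2}$. Its average reward is at most $g$.

Thus $\eta^*\le d+g\delta k_0^2$. By (10), we can choose an integer $g$, then $h$, then $\delta$, so that the two cases differ by more than $\kappa-\varepsilon/2$. Evaluating a schedule of loss at most $\kappa-\varepsilon$ would distinguish them. ∎

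## APPENDIX C
## PROOF OF THE UPPER BOUND IN THEOREM 2

Equip an optimal deterministic controller with the pairs of Lemma 1(b). Let $Y=(n_{m,t})_{m,t}$ be its array of loads, whose entropy satisfies $H(Y)\le MT\log(N+1)$. Let $P_y^u$ be the law of the trajectory of UE $u$ given $Y=y$, and let $\bar P^u=\mathbb EP_Y^u$. Write
$$\mathcal K=\sum_t\gamma_t\sum_m\big[\phi(Q_{m,t})+W_{m,t}\log n_{m,t}\big]$$
for the coupling cost in (3). A star marks quantities under the controller.

*Step 1: Independent trajectories.* Draw the trajectories independently from the laws $P_y^u$, and fix $(m,t)$. Lemma 2(b) and (c) give $\mathbb E\phi(Q)\le\mathbb E[\phi(Q^*)|y]+\kappa$.

The number of UEs other than $u$ at the SBS is independent of the trajectory of $u$ and has mean at most $y_{m,t}$. By Jensen's inequality and $W^*\le n^*=y_{m,t}$,
$$\mathbb E[W\log n]\le\mathbb E[W^*|y]\log(1+y_{m,t})\le\mathbb E[W^*\log n^*|y]+1.$$
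Therefore
$$\mathbb E\mathcal K\le\mathbb E[\mathcal K^*|y]+(\kappa+1)M.\tag{11}$$

*Step 2: Local policies.* Conditioning on $y$ changes the channel law, so $P_y^u$ need not come from a policy. Let $\pi_y^u$ use the conditional action laws of $P_y^u$ on the true channel, and let $\tilde P_y^u$ be the resulting law. The chain rule gives
$$\mathbb ED_{KL}(P_Y^u\|\tilde P_Y^u)=\sum_tI(S_t^u;Y\mid S_{<t}^u,\alpha_{<t}^u)\le\sum_tI(S_t^u;Y\mid\mathbf S_{<t}),$$
where $\mathbf S$ collects all measurements. The inequality holds because the UE's own past is a function of $\mathbf S_{<t}$, and $S_t^u$ is independent of $\mathbf S_{<t}$ given that past.

Given $\mathbf S_{<t}$, the $S_t^u$ are independent. So the sum over $u$ is at most $\sum_tI(\mathbf S_t;Y|\mathbf S_{<t})\le H(Y)$. Put $\delta_u=\mathbb ED_{TV}(P_Y^u,\tilde P_Y^u)$. The Pinsker and Cauchy–Schwarz inequalities give
$$\sum_u\delta_u\le\sqrt{NH(Y)/2}.\tag{12}$$

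*Step 3: Restoring the marginals.* Draw $y$ from the law of $Y$, independently of the channels, and reveal it to all UEs. Let $\tilde\pi^u$ and $\bar\pi^u$ be the conditional action laws of $\tilde P^u=\mathbb E\tilde P_Y^u$ and of $\bar P^u$.

At history $o$, UE $u$ proposes $\alpha\sim\pi_y^u(\cdot|o)$ and accepts it with probability $\min\{1,\bar\pi^u(\alpha|o)/\tilde\pi^u(\alpha|o)\}$. At its first rejection, it draws from the normalized positive part of $\bar\pi^u(\cdot|o)-\tilde\pi^u(\cdot|o)$. Afterwards it follows $\bar\pi^u$.

The acceptance rule does not involve $y$. Hence, given $o$ and no earlier rejection, the proposal averaged over $y$ has law $\tilde\pi^u(\cdot|o)$, and the action has law $\bar\pi^u(\cdot|o)$. By Lemma 3, the trajectory averaged over $y$ has exactly the law $\bar P^u$. The expected local terms of (3) thus equal those of the controller.

The probability of a first rejection in a given slot is at most
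$$\sum_o\tilde P^u(o)\,D_{TV}\big(\tilde\pi^u(\cdot|o),\bar\pi^u(\cdot|o)\big)\le2D_{TV}(\tilde P^u,\bar P^u)\le2\delta_u.$$
So, on average over $y$, the corrected law is within $(2T+1)\delta_u$ of $P_y^u$ in total variation.

*Step 4: Comparison.* Adding a UE to an SBS changes $\phi(Q)$ by an amount in $[-1/e,1+\log N]$. It changes $W\log n$ by an amount in $[0,1+\log N]$. Hence replacing one trajectory changes $\mathcal K$ by at most $3+2\log N$.

Given $y$, the corrected trajectories are independent. Couple each optimally with its counterpart in Step 1. By (11), (12) and Lemma 1, the corrected policies satisfy the claimed bound on average over $y$. Some fixed $y$ does at least as well, and it defines a decentralized policy. ∎

## APPENDIX D
## PROOFS OF THE LOWER BOUND IN THEOREM 2 AND OF THEOREM 4(b)

Take $\gamma_1=1$ and $\tau=0$, and let each SBS allocate its power optimally. Define
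$$\psi(s)=\log\frac{1+(1-\theta)s}{1+s},\qquad\beta=-\psi(1)\le\log2,\qquad\chi(s)=\psi(s)+\beta s.$$
Direct differentiation gives $|\chi'|\le1$ and $\theta(1+s)^{-3}\le\chi''\le1$ for $s\ge0$. Since $\chi(0)=\chi(1)=0$, we have $\chi\le0$ on $[0,1]$ and
$$\omega:=\chi'(1)=\int_0^1s\chi''(s)\,ds\ge\theta/8.$$

All gains will be $0$ or $\bar g=5N^2$. Call a UE *strong* if it has gain $\bar g$ to some SBS, and *dead* otherwise. At an SBS with $X$ UEs of gain $\bar g$ and $j$ of gain zero, each of the former gets the share $(1-\theta)/X+\theta/(X+j)\ge1/N$.

Two local changes never lower the reward, whatever the other UEs do.

1. A strong UE at a station where its gain is zero moves to an SBS where its gain is $\bar g$. It earns at least $\log6$ and pays at most $\beta$. The $X$ incumbents lose at most $X\log(1+1/X)\le1$.
2. A dead UE that would enter a new SBS chooses station $0$ instead.

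We may assume that both changes have been made. Suppose that an SBS serves $X$ strong UEs and retains $j$ of its $J$ initial dead UEs. Its throughput minus the penalties of those dead UEs is
$$X\log\bar g-\phi(X)-\beta J+\Gamma(X,j),\qquad\Gamma(X,j)=X\chi(j/X),\tag{13}$$
with $\Gamma(0,j)=\beta j$. The error in (13), summed over all SBSs, lies in $[0,N^2/\bar g]\subset[0,1]$. By convexity, $\Gamma(X,j)\ge\omega(j-X)$. Also, $\Gamma(X,0)=0$.

*Proof of the lower bound in Theorem 2:* The claim is trivial for $N<M$ if $c_2\ge c_1$. Otherwise, let $n=\lfloor N/M\rfloor$ UEs start at each SBS. Each has gain $\bar g$ to that SBS with probability $1/2$, independently. All other gains are zero, and leftover UEs start at station $0$. Then $J=n-X$, and only $\Gamma$ in (13) depends on the policy.

A controller can choose $j=0$ or $j=n-X$ after seeing $X$. By Khintchine's inequality, it obtains
$$\mathbb E\Gamma\ge\omega\,\mathbb E(n-2X)^+\ge\omega\sqrt{n/12}.$$

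For an assisted policy, condition on the shared randomness. Put $s_0=\mathbb Ej/\mathbb EX\in[0,1]$ and $D=j-s_0X$. This is a sum of $n$ independent variables in $[-1,1]$, with $\mathbb ED=0$ and $\mathbb ED^2\le n$. Since $\chi(s_0)\le0$, the derivative bounds give
$$\Gamma(X,j)-\chi'(s_0)D\le\begin{cases}2D^2/n,&X\ge n/4,\\2n,&X<n/4.\end{cases}$$
By Chebyshev's inequality, the second case has probability at most $4/n$. Hence $\mathbb E\Gamma\le10$, and the total gap is at least $M(\omega\sqrt{n/12}-10)-1$. Since $n\ge N/(2M)$, the claim follows. ∎

*Proof of Theorem 4(b):* Take a graph from Fact 4, with one SBS per vertex. Let $J=Kk$ for integers $K\ge6$ and $k$. SBS $v$ starts with $J$ dead UEs and with $J-k\deg(v)$ UEs that have gain $\bar g$ to $v$ only. Each edge has $2k$ UEs that start at station $0$ and have gain $\bar g$ to its two endpoints. Thus $N=2JM$.

All edge UEs join an endpoint. SBS $v$ then serves $X_v=J-D_v$ strong UEs. Each edge contributes an arbitrary integer in $[-k,k]$ to $D_v$ at one endpoint, and its negative at the other. Hence $\sum_vD_v=0$, $|D_v|\le3k$, and
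$$\max\sum_vD_v^+=\max_U\max\sum_{v\in U}D_v=k\cdot\mathrm{MaxCut}.$$

By convexity, the best $j$ at each SBS is $0$ or $J$. Taylor's theorem gives
$$\Gamma(X_v,J)=\omega D_v+O(k/K),\qquad\sum_v\phi(X_v)=M\phi(J)+O(Mk/K),$$
with absolute constants. By (13),
$$\eta^*=\eta_0+\omega k\cdot\mathrm{MaxCut}+O(Mk/K+1),$$
where $\eta_0=JM\log\bar g-M\phi(J)-\beta JM-2\beta k|E|$. Replacing $\beta$ by a rational within $1/N$ changes only the $O(1)$ term.

A schedule of loss at most $c_3\theta^2N$ would therefore determine the maximum cut within
$$O\Big(\frac M{\theta K}+c_3\theta KM+\frac1{\theta k}\Big).$$
Choose $K=\lceil c_4/\theta\rceil$ with a large absolute constant $c_4$. Then choose $c_3$ small, and let $k=K\lceil M^{1/\varepsilon}\rceil$. The error is below $\delta_0M$, the network has polynomial size, and $M\le N^\varepsilon$. Fact 4 completes the proof. ∎
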